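# ON A THEOREM OF CARROLL IN SEQUENTIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Carroll (1975) showed that a kernel density estimate, computed from a random number $N$ of observations and evaluated at an estimate $T_N$ of a point $x_0$, is asymptotically normal. We give a short, elementary proof. The kernel is a Lipschitz density, the bandwidths satisfy Carroll's monotonicity and mean square conditions, and $N$ is asymptotically equivalent in probability to a constant. The error $T_N-x_0$ is of smaller order than the bandwidth divided by $(\log N)^2$. Parzen's conditions for a fixed sample size, which Carroll uses implicitly, are also assumed, in a weakened form. The proof applies one inequality for finitely many partial sums, first to the location and then to the bandwidth. It needs no weak convergence of processes, and several of the original hypotheses are dropped.

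## Introduction

Let $X,X_1,X_2,\dots$ be independent with density $f$. For a kernel $K$ and bandwidths $\varepsilon_n$, the estimate of Rosenblatt (1956) and Parzen (1962) and its mean are

$$f_n(x)=\frac1{n\varepsilon_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{\varepsilon_n}\Big),\qquad \bar f_n(x)=\frac1{\varepsilon_n}\int K\Big(\frac{x-y}{\varepsilon_n}\Big)f(y)\,dy .$$

Let $T_n$ estimate $x_0$, and let $N=N(d)$ be positive integer-valued random variables. Suppose that $N(d)/n(d)\to1$ in probability as $d\to0$, where the constants $n(d)$ tend to infinity. Both $N$ and $T_n$ may depend on the observations in any way. The main result of Carroll (1975), his Theorem 2.1, gives conditions under which

$$(N\varepsilon_N)^{1/2}\{f_N(T_N)-\bar f_N(T_N)\}\xrightarrow{L}\mathcal N(0,A),\qquad A=f(x_0)\int K^2(u)\,du. \tag{1.1}$$

Carroll embeds the estimate in two processes, with one and two parameters. He treats the first by finite dimensional convergence and a tightness criterion of Bickel and Wichura (1971). He compares it with the second through two lemmas of Woodroofe (1967), and concludes by a random change of time. Later work on randomly stopped density estimates includes Stute (1983) and, for recursive estimates at a given point, Isogai (1992). Einmahl and Mason (1997, 2005) treat kernel estimates within the general theory of empirical processes, under entropy conditions on the class of functions involved. We know of no other proof of (1.1) under Carroll's hypotheses.

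Here we compare the statistic in (1.1) directly with one ordinary sum of independent variables. The only results of probability theory we quote are the inequalities of Doob and Kolmogorov and Lindeberg's central limit theorem.

The devices are classical. The comparison with a fixed sample size follows Anscombe (1952) and Rényi (1957). Lemma 2.1 is a version of the standard Bernstein bound for a finite maximum (van der Vaart and Wellner (1996), Section 2.2). The binary expansion is the chaining argument of Rademacher, Menshov and Kolmogorov. The first step of Lemma 2.2 is Bochner's argument, as given by Parzen (1962). The separation of location from bandwidth, and condition (2.1c), are Carroll's. Our contribution is the observation in Lemma 2.2 that his hypotheses already control both kinds of increment in the norm that Lemma 2.1 requires.

We do not consider Carroll's results on recursive estimates or on particular stopping rules.

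## Randomly Stopped Kernel Estimators

In this section we prove (1.1). Three things in the statistic are random: the location $T_N$, the bandwidth $\varepsilon_N$, and the number $N$ of terms. We replace them by constants in that order. All proofs are collected after the statements.

**DEFINITION 2.1.** Put $b_n=n\varepsilon_n$ and

$$g_{j,t}(x)=K\Big(t+\frac{x_0-x}{\varepsilon_j}\Big),\qquad g_j=g_{j,0}.$$

For a bounded measurable function $g$, let $Pg=\int g(x)f(x)\,dx$ and

$$S_m(g)=\sum_{i=1}^m\{g(X_i)-Pg\},\qquad \|g\|_n=b_n^{-1/2}\sup|g|+(\varepsilon_n^{-1}Pg^2)^{1/2}.$$

For a finite set $G$ of such functions, let

$$R_n(G)=b_n^{-1/2}\max_{g\in G}\ \max_{m\le n}|S_m(g)| .$$

Our assumptions are the following. Monotonicity is understood in the weak sense.

(2.1a) $K$ is a bounded probability density, and $|K(u)-K(v)|\le L|u-v|$ for all $u,v$.

(2.1b) $\varepsilon_n$ decreases to zero and $b_n$ increases to infinity.

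(2.1c) For some $M$, $\ P(g_j-g_k)^2\le M\varepsilon_n|j-k|/n$ whenever $n/2\le j,k\le n$.

(2.1d) $f$ is continuous at $x_0$, and either (i) $|u|K(u)$ is bounded, or (ii) $f$ is bounded and $f(x_0)>0$.

The letter $C$ denotes constants that depend only on $f$, $K$, $x_0$ and the bandwidth sequence.

**LEMMA 2.1.** If $G$ has $J$ members, then

$$ER_n(G)\le 2\log(11J)\,\max_{g\in G}\|g\|_n .$$

**LEMMA 2.2.** Assume (2.1). Then $\varepsilon_n^{-1}\operatorname{Var}g_n(X)\to A$. Moreover, there is a $\kappa>0$ such that for all large $n$, all $n/2\le j,k\le n$ and all $|t|\le1$,

$$\|g_{j,t}-g_j\|_n\le C|t|^{1/2}, \tag{2.2a}$$

$$\|g_j-g_k\|_n\le C(|j-k|/n)^{\kappa}. \tag{2.2b}$$

**REMARK 2.1.** For the usual bandwidths $\varepsilon_n=n^{-\alpha}$ with $0<\alpha<1$, (2.2b) is immediate from (2.1c) and the boundedness of $K$. The last part of the proof of Lemma 2.2 is there to cover sequences $b_n$ that grow very slowly. It is the only place where $f(x_0)>0$ is used.

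**THEOREM 2.1.** Assume (2.1). Suppose that, as $d\to0$, we have $n(d)\to\infty$ and

$$N/n(d)\xrightarrow{p}1,\qquad (\log N)^2\,(T_N-x_0)/\varepsilon_N\xrightarrow{p}0 . \tag{2.3}$$

Then (1.1) holds.

**REMARK 2.2.** We check that this contains Carroll's theorem. His assumptions include (2.1a), the monotonicity in (2.1b), $\varepsilon_n\to0$, and the first half of (2.3). His condition (2.2), taken at $c_0=\frac12$, $s_1=j/n$ and $s_2=k/n$, is our (2.1c).

He further assumes that there are $a_n\to0$ and $0<\beta<1$ with $T_n-x_0=o(a_n)$ almost surely and

$$a_n/\varepsilon_n=O(a_n^\beta),\qquad na_n^{\beta-2}\exp(-ca_n^{-\beta/2})\to0\quad\text{for all }c>0 .$$

The last condition gives $\log n\le ca_n^{-\beta/2}$ eventually, for every $c>0$. Thus $a_n^\beta(\log n)^2\to0$, and so $(\log n)^2(T_n-x_0)/\varepsilon_n\to0$ almost surely. Since $N\to\infty$ in probability, the second half of (2.3) follows.

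Carroll's statement lists no condition on $f$, and his proof takes the limit for a fixed sample size from Parzen (1962). Parzen's hypotheses include continuity of $f$ at $x_0$, $|u|K(u)\to0$ as $|u|\to\infty$, and $n\varepsilon_n\to\infty$. We read these as part of Carroll's theorem, and they give (2.1d)(i) and the rest of (2.1b). Alternative (ii) shows that the condition on the tails of $K$ can be omitted when $f$ is bounded and $f(x_0)>0$.

Carroll also requires that $K$ satisfy the conditions of Woodroofe (1967) and that $\varepsilon_{[ns]}/\varepsilon_n$ converge. We use neither.

Two misprints in the 1975 report have been corrected here, in agreement with its surrounding text. Its (2.5a) has $a_n^{-1}$ for $a_n$, and its (2.6) lacks the exponent $\frac12$.

Under further smoothness the centering can be replaced by $f(x_0)$, as in Carroll's Corollary 2.1.

**COROLLARY 2.1.** In addition to the hypotheses of Theorem 2.1, suppose that $f$ has a bounded second derivative on the line, that $\int uK(u)\,du=0$ and $\int u^2K(u)\,du<\infty$, and that

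$$n\varepsilon_n^5\to0,\qquad (N\varepsilon_N)^{1/2}(T_N-x_0)\xrightarrow{p}0 .$$

Then $(N\varepsilon_N)^{1/2}\{f_N(T_N)-f(x_0)\}\xrightarrow{L}\mathcal N(0,A)$.

**PROOF OF LEMMA 2.1.** Let $\rho=\max_G\|g\|_n$, which we may suppose positive, and let $\lambda=(2\rho b_n^{1/2})^{-1}$. For $g\in G$, the centered variables $\xi=\pm\lambda\{g(X)-Pg\}$ satisfy $|\xi|\le1$ and $E\xi^2\le1/(4n)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\xi}\le e^{1/(4n)}$. Doob's $L^2$ inequality for the submartingale $\exp\{\pm\lambda S_m(g)/2\}$ then gives

$$E\max_{m\le n}e^{\pm\lambda S_m(g)}\le4Ee^{\pm\lambda S_n(g)}\le4e^{1/4}.$$

Summing over $g$ and both signs, and using Jensen's inequality, we obtain

$$\exp\{ER_n(G)/(2\rho)\}\le8e^{1/4}J\le11J .\qquad\square$$

**PROOF OF LEMMA 2.2.** Under (ii) let $I$ be the whole line. Under (i) let $I$ be an interval centered at $x_0$ on which $f$ is bounded. In that case $g_{j,t}\le C\varepsilon_j$ outside $I$, for $|t|\le1$ and large $j$. Hence in either case, for $p=1,2$ and uniformly in $|t|\le1$,

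$$\varepsilon_j^{-1}Pg_{j,t}^p=\int K^p(t+u)\,(f1_I)(x_0-\varepsilon_ju)\,du+O(\varepsilon_j^{p-1}).$$

Taking $p=1$ gives $Pg_{j,t}\le C\varepsilon_j$. Taking $p=2$ and $t=0$ gives $\varepsilon_j^{-1}Pg_j^2\to A$, by dominated convergence. The assertion about the variance follows.

By (2.1b),

$$j/k\le\varepsilon_k/\varepsilon_j\le1\qquad(j\le k), \tag{2.4}$$

so $\varepsilon_j\le2\varepsilon_n$ for $n/2\le j\le n$. Now $|g_{j,t}-g_j|\le L|t|$, and therefore

$$P(g_{j,t}-g_j)^2\le L|t|\,P(g_{j,t}+g_j)\le C|t|\varepsilon_n .$$

As $b_n\ge1$ for large $n$, this proves (2.2a).

For (2.2b), condition (2.1c) bounds the second term of the norm, for any $\kappa\le\frac12$. It remains to bound $b_n^{-1/2}\sup|g_j-g_k|$ when $j<k$.

Suppose first that $\liminf b_{2n}/b_n>1$. Then $b_n$ grows geometrically along the powers of two. By monotonicity, $b_n^{-1/2}\le Cn^{-\kappa}$ for some $0<\kappa\le\frac12$. This suffices, since $K$ is bounded and $k-j\ge1$.

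Suppose instead that $\liminf b_{2n}/b_n=1$. Put $\phi_s(u)=K(su)-K(u)$. We claim that

$$\sup|\phi_s|\le C(1-s)^{1/3}\qquad(\tfrac12\le s\le1). \tag{2.5}$$

Under (i) this follows from

$$\phi_s(u)^2\le L(1-s)|u|\{K(su)+K(u)\}\le C(1-s).$$

Under (ii), let $n\to\infty$ through even integers for which $b_{n/2}/b_n\to1$, and put $m=\lceil ns\rceil$. Then $b_m/b_n\to1$, so $\varepsilon_n/\varepsilon_m\to s$. Condition (2.1c) for the pair $m,n$ gives

$$\int\{K(u\varepsilon_n/\varepsilon_m)-K(u)\}^2f(x_0-\varepsilon_nu)\,du\le M(1-s).$$

By Fatou's lemma, $f(x_0)\int\phi_s^2\le M(1-s)$. But $\phi_s$ has Lipschitz constant at most $2L$, so $\int\phi_s^2\ge\sup|\phi_s|^3/(3L)$. This proves (2.5).

Finally, $\sup|g_j-g_k|=\sup|\phi_s|$ with $s=\varepsilon_k/\varepsilon_j$. By (2.4), $s\ge\frac12$ and $1-s\le2(k-j)/n$. So (2.2b) holds with $\kappa=\frac13$. $\square$

**PROOF OF THEOREM 2.1.** Put $\tau=(T_N-x_0)/\varepsilon_N$. The statistic in (1.1) is $b_N^{-1/2}S_N(g_{N,\tau})$.

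A family that tends to zero in probability is bounded, with probability tending to one, by constants that tend to zero. By (2.3) we can therefore choose nonrandom integers $n\sim n(d)$ and $r\ge1$, and numbers $\eta>0$, all depending on $d$, such that

$$2^r/n\to0,\qquad \eta(\log n)^2\to0,$$

and such that the event

$$B=\{\,n-2^r<N\le n,\ \ |\tau|\le\eta\,\}$$

has probability tending to one. We take $d$ so small that $2^r\le n/2$ and $\eta\le1$.

On $B$ we have $N/n\le b_N/b_n\le1$, so $b_N/b_n\to1$ in probability. Also,

$$b_n^{-1/2}S_n(g_n)\xrightarrow{L}\mathcal N(0,A).$$

Indeed, the variance tends to $A$ by Lemma 2.2 and the summands are bounded by $Cb_n^{-1/2}\to0$, so Lindeberg's theorem applies (or Chebyshev's inequality, if $A=0$). It is thus enough to show that each of the three terms in

$$S_N(g_{N,\tau})-S_n(g_n)=S_N(g_{N,\tau}-g_N)+S_N(g_N-g_n)+\{S_N(g_n)-S_n(g_n)\} \tag{2.6}$$

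is $o_p(b_n^{1/2})$.

*The location.* Let $H$ consist of the functions $g_{j,i/n}-g_j$, where $i$ and $j$ are integers with $|i|\le n\eta$ and $n/2\le j\le n$. There are at most $3n^2$ of them. On $B$, rounding $\tau$ toward zero to a multiple of $1/n$ changes $g_{N,\tau}$ by at most $L/n$, and hence changes $S_N(g_{N,\tau})$ by at most $2L$. So the first term of (2.6) is at most $2L+b_n^{1/2}R_n(H)$ in absolute value. By Lemma 2.1 and (2.2a),

$$ER_n(H)\le C\eta^{1/2}\log n\to0 .$$

*The bandwidth.* For $0\le\ell<r$, let $G_\ell$ consist of the functions $g_j-g_{j+2^\ell}$ with $j=n-i2^\ell$ and $1\le i\le2^{r-\ell}$. On $B$, put

$$j_\ell=n-2^\ell\lfloor(n-N)/2^\ell\rfloor\qquad(0\le\ell\le r).$$

Then $j_0=N$ and $j_r=n$, and each difference $g_{j_\ell}-g_{j_{\ell+1}}$ either vanishes or belongs to $G_\ell$. So the second term of (2.6) is at most $b_n^{1/2}\sum_{\ell<r}R_n(G_\ell)$ in absolute value. By Lemma 2.1 and (2.2b),

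$$\sum_{\ell<r}ER_n(G_\ell)\le C\sum_{\ell<r}(r-\ell)\Big(\frac{2^\ell}n\Big)^{\kappa}\le C\Big(\frac{2^r}n\Big)^{\kappa}\sum_{i\ge1}i\,2^{-i\kappa}\to0 .$$

*The number of terms.* Apply Kolmogorov's inequality to the summands taken in the order $n,n-1,\dots$. For every $y>0$,

$$\Pr\Big\{\max_{k\le2^r}|S_n(g_n)-S_{n-k}(g_n)|>y\,b_n^{1/2}\Big\}\le\frac{2^r}{n}\cdot\frac{\operatorname{Var}g_n(X)}{y^2\varepsilon_n}\to0 .$$

On $B$, this maximum bounds the third term of (2.6). $\square$

**PROOF OF COROLLARY 2.1.** By Taylor's theorem,

$$\sup_x|\bar f_n(x)-f(x)|\le\tfrac12\varepsilon_n^2\,\sup|f''|\int u^2K(u)\,du .$$

Also $T_N\to x_0$ in probability, so $f(T_N)-f(x_0)=O_p(|T_N-x_0|)$. The two added rate conditions now give

$$(N\varepsilon_N)^{1/2}\{\bar f_N(T_N)-f(x_0)\}\xrightarrow{p}0,$$

and the result follows from Theorem 2.1. $\square$

## REFERENCES

[1] Anscombe, F.J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* (48) 600-607.

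[2] Bickel, P.J. and Wichura, M.J. (1971). Convergence criteria for multiparameter stochastic processes and some applications. *Ann. Math. Statist.* (42) 1656-1670.

[3] Carroll, R.J. (1975). On sequential density estimation. Institute of Statistics Mimeo Series #1025, University of North Carolina at Chapel Hill. Published (1976) in *Z. Wahrsch. Verw. Gebiete* (36) 137-151. Our citations follow the numbering of the 1975 report.

[4] Einmahl, U. and Mason, D.M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* (107) 283-311.

[5] Einmahl, U. and Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* (33) 1380-1403.

[6] Isogai, E. (1992). A note on the asymptotic normality of sequential density estimators. *Yokohama Math. J.* (39) 115-124.

[7] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* (33) 1065-1076.

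[8] Rényi, A. (1957). On the asymptotic distribution of the sum of a random number of independent random variables. *Acta Math. Acad. Sci. Hungar.* (8) 193-199.

[9] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* (27) 832-837.

[10] Stute, W. (1983). Sequential fixed-width confidence intervals for a nonparametric density function. *Z. Wahrsch. Verw. Gebiete* (62) 113-123.

[11] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[12] Woodroofe, M. (1967). On the maximum deviation of the sample density. *Ann. Math. Statist.* (38) 475-481.
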